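# Global error bounds for normalized alternating least squares on convex cones

Claude

*Autonomous unpublished manuscript*

**Summary:**

Alternating least squares (ALS) with a normalized loss function can stop at a local minimum, even if both constraint cones are convex. We determine how bad this minimum can be. For any two closed convex cones in a Hilbert space, a run whose start has cosine $c>0$ with an optimal solution ends with a stress of at most $1/c$ times the global minimum. If the first cone lies in a closed hyperplane, this gives the exact worst case for any finite set of starts on which the bound is finite.

For monotone transformations of $n$ observations and any convex model cone, one explicit start guarantees the factor $(1+\frac12\ln(n-1))^{1/2}$, and $n^{O(1/\sqrt\varepsilon)}$ explicit starts guarantee $1+\varepsilon$. For small $\varepsilon$ and $n\ge1/\varepsilon$, the order of this exponent is optimal among all methods that know the model only through regressions. Under the Gap Exponential Time Hypothesis it is optimal among all deterministic algorithms, already for linear models. For fixed $\varepsilon$, polynomially many starts also give the factor $1+\varepsilon$ for the first principal component of any number of ordinal variables, where the cone is not convex.

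## 0: Introduction

Many optimal scaling techniques minimize $\|x-y\|/\|x\|$, with $x$ in a cone $C_1$ of admissible transformations of the data and $y$ in a cone $C_2$ of model values. Examples with two convex cones are the monotone analysis of variance of Kruskal (1965), the additive model of De Leeuw, Young, and Takane (1976), and regression of an ordinal response on numerical predictors, nominal predictors, or ordinal predictors with prescribed directions. The usual algorithm is ALS, which projects on the two cones in turn.

De Leeuw (1977) showed that these unnormalized projections decrease the normalized loss, and that accumulation points of the normalized iterates cannot be improved by changing one of the two vectors. He also pointed out that convexity does not exclude local minima. He doubted that the normalized problem could have a theory as exact and general as that of the distance between two convex sets. The user's main question was thus left open: how much worse than the best fit is the fit that ALS reports, and how many starts are needed to close the gap?

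Later work on alternating methods, such as Attouch, Bolte, Redont, and Soubeyran (2010) and Noll (2021), is concerned with convergence of the iterates. For angles between convex cones, De Oliveira, Sessa, and Sossa (2023) compute critical pairs. Barbarino, Gillis, and Sossa (2025) prove that the global problem is NP-hard for general polyhedral cones, and give exhaustive algorithms and heuristics. Deshpande, Montanari, and Richard (2014) and Yi and Neykov (2020) analyze a related power iteration, also on the monotone cone, under signal-plus-noise assumptions. We know of no earlier bound on the ratio between the stress found by ALS and the global minimum that holds for arbitrary data.

Section 1 proves such a bound, and section 2 shows that it is sharp. Section 3 treats random starts. Sections 4 and 5 give matching upper and lower bounds for the monotone cone, and section 6 treats ordinal principal components. Throughout, projections are assumed to be computed exactly.

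## 1: The basic inequality

Let $X$ be a real Hilbert space with unit sphere $S$, and write $\underline x=x/\|x\|$. For a closed convex cone $C$, let $P_C$ be the projection on $C$ (the cone regression), $\delta(x,C)$ the distance to $C$, and $C^\circ$ the polar. We use the following facts (Moreau, 1962; De Leeuw, 1977, section 2):

$$p=P_Cx\iff p\in C,\quad x-p\in C^\circ,\quad \langle p,x-p\rangle=0,\tag{1}$$

$$\|P_Cx\|=\delta(x,C^\circ)=\max\{\langle x,v\rangle: v\in C,\ \|v\|\le1\}.\tag{2}$$

Let $C_1\ne\{0\}$ and $C_2$ be closed convex cones, with projections $P_1$ and $P_2$. The *stress* of a nonzero $x$ in $C_1$ is $\sigma(x)=\delta(x,C_2)/\|x\|$, and $\sigma_*$ is its infimum. By section 3 of De Leeuw (1977), normalizing by $\|y\|$ gives the same infimum.

ALS with start $e\in C_1\cap S$ is the iteration
$$x_0=e,\qquad y_k=P_2x_k,\qquad x_{k+1}=P_1y_k .$$
Put $\sigma_k=\sigma(x_k)$. If $y_0=0$ we stop and put $\sigma_k=1$ for all $k$. Otherwise define angles in $[0,\pi/2)$ by
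$$\cos\alpha_k=\|y_k\|/\|x_k\|,\qquad \cos\beta_k=\|x_{k+1}\|/\|y_k\|.$$
By (2) and (1), $\|x_{k+1}\|\ge\langle y_k,\underline x_k\rangle=\|y_k\|^2/\|x_k\|$, and the same argument applies to the other half step. Thus no iterate vanishes, and $\alpha_k\ge\beta_k\ge\alpha_{k+1}$. Since $\sigma_k=\sin\alpha_k$, the stress decreases to a limit $\sigma_\infty(e)$.

**T1:** Let $u$ be any vector in $C_1\cap S$.

a: For all $k\ge1$ we have $\sigma_k\{\langle u,e\rangle-(1-\sigma_k^2)^k\}\le\sigma(u)$.

b: $\sigma_\infty(e)\,\langle u,e\rangle\le\sigma(u)$.

c: If $0<\eta<\langle u,e\rangle$, then
$$\sigma_k\le\max\left\{\frac{\sigma(u)}{\langle u,e\rangle-\eta},\ \sqrt{\frac{\ln(1/\eta)}{k}}\right\}.$$

**Proof:** For every $p\in C_2^\circ$,
$$\langle u,p\rangle\le\langle u-P_2u,p\rangle\le\sigma(u)\|p\|.\tag{3}$$
If $y_0=0$, then $e\in C_2^\circ$ and part a follows. Otherwise write
$$e-x_k=p+q,\qquad p=\sum_{j<k}(x_j-y_j),\qquad q=\sum_{j<k}(y_j-x_{j+1}).$$
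By (1), $p\in C_2^\circ$ and $q\in C_1^\circ$. Hence $\langle u,q\rangle\le0$, and (3) gives
$$\langle u,e\rangle-\|x_k\|\le\sigma(u)\|p\|.\tag{4}$$

We now bound $\|p\|$. For $j<k$ we have $\beta_j\ge\alpha_k$, and therefore
$$\begin{aligned}\|x_j\|-\|x_{j+1}\|&=\|x_j\|(1-\cos\alpha_j\cos\beta_j)\\&\ge\|x_j\|(1-\cos\alpha_j\cos\alpha_k)\\&\ge\|x_j\|\sin\alpha_j\sin\alpha_k=\sigma_k\|x_j-y_j\|.\end{aligned}$$
The second inequality is $\cos(\alpha_j-\alpha_k)\le1$. Summing over $j$ gives $\sigma_k\|p\|\le1$. Also
$$\|x_k\|=\prod_{j<k}\cos\alpha_j\cos\beta_j\le(1-\sigma_k^2)^k.$$
Multiplying (4) by $\sigma_k$ proves part a.

Part b is trivial if $\sigma_\infty(e)=0$, and otherwise follows by letting $k\to\infty$. For part c, observe that $k\sigma_k^2>\ln(1/\eta)$ implies $(1-\sigma_k^2)^k<\eta$. Q.E.D.

For a finite set of starts $E\subset C_1\cap S$ define
$$\sigma_\infty(E)=\min_{e\in E}\sigma_\infty(e),\qquad c(E)=\inf_{u\in C_1\cap S}\ \max_{e\in E}\ \langle u,e\rangle .$$
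The number $c(E)$ does not depend on the model $C_2$.

**T2:** $c(E)\,\sigma_\infty(E)\le\sigma_*\le\sigma_\infty(E)$.

**Proof:** We may assume $c(E)>0$. For each $u$, apply T1:b to the start closest to $u$. Then take the infimum over $u$. Q.E.D.

Thus the runs give a lower bound for the global minimum as well as an upper bound.

One way to avoid local minima is to replace the quadratic normalization by a linear one, as Srinivasan and Shocker (1973) do with a different loss. In our setting this means minimizing $\delta(x,C_2)$ over $x\in C_1$ with $\langle x,e\rangle=1$. T1:b says that the limiting stress of ALS never exceeds the value of this convex program.

The case $\sigma(u)=0$ of T1:b follows from the monotonicity argument in De Leeuw's T14, which comes from Gubin, Polyak, and Raik (1967). When the fit is imperfect, that argument makes an error in every step. The new point is that the shrinking of the unnormalized iterates bounds the sum of these errors. There is an analogy in continuous time with the extinction time estimates for homogeneous gradient flows in Bungert, Burger, Chambolle, and Novaga (2021).

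## 2: Sharpness

In this section we suppose there is a unit vector $f\in C_1^\circ$ such that the projection $P_V$ on $V=f^\perp$ maps $C_1$ into itself. Put
$$\kappa=\sup\{|\langle x,f\rangle|:x\in C_1\cap S\}.$$
If $C_1$ lies in a closed hyperplane, we can take $f$ normal to it, and $\kappa=0$. This happens, for example, when two tied observations must remain tied.

For untied data, let $X$ be the space of centered vectors in $\mathbb R^n$, and let $C_1$ be
$$M=\{x\in X:x_1\le\dots\le x_n\}.$$
Take $j=\lfloor n/2\rfloor$ and define $f$ by $\langle x,f\rangle=(x_j-x_{j+1})/\sqrt2$. Then $P_V$ averages two neighbouring coordinates and preserves $M$. On $M$ we have
$$n\|x\|^2=\sum_{i<l}(x_l-x_i)^2\ge j(n-j)(x_{j+1}-x_j)^2,$$
so that $\kappa^2\le2/(n-1)$.

For $\tau>0$ let $D=\{z+sf:z\in V,\ s\ge\tau\|z\|\}$. For $u\in C_1\cap V\cap S$ and $c>0$, the *cap* of $u$ is the set of all $x$ with $\langle x,u\rangle>c\|P_Vx\|$. We change $D$ in a way that can only be detected from inside the cap.

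**T3:** There is a closed convex cone $D_u$ with the following properties.

a: $P_{D_u}x=P_Dx$ for all $x$ outside the cap of $u$.

b: If $C_2=D_u$, then $\sigma_*\le\tau c$, while every $e\in C_1\cap S$ outside the cap satisfies $\sigma(e)\ge\sigma_\infty(e)\ge\tau/\sqrt{1+\tau^2}$.

**Proof:** We have $D^\circ=\{z+sf:\|z\|\le-\tau s\}$. Let $W$ be the part of $D^\circ$ outside the cap, and put $D_u=W^\circ$. Then $D\subset D_u$ and $W\subset D_u^\circ$.

If $x=z+sf$, then by rotational symmetry the $V$-component of $P_Dx$ is $\lambda z$ with $0\le\lambda\le1$. So if $x$ is outside the cap, $x-P_Dx$ is in $W$. Part a now follows from (1).

For $z+sf\in W$ we have $\langle z+sf,u+\tau cf\rangle\le c(\|z\|+\tau s)\le0$. Thus $u+\tau cf\in D_u$, and $\sigma(u)\le\tau c$.

Now let $e=z+sf\in C_1\cap S$ be outside the cap. Since $s\le0$, the vector $y_0=P_De$ is either zero or a positive multiple of $\underline z+\tau f$. In the first case the stress is one. In the second case $x_1$ is a positive multiple of $z$, by (1), because $z\in C_1$ and $f\in C_1^\circ$. This vector is again outside the cap. By induction all further $x_k$ are positive multiples of $z$, and their stress is $\tau/\sqrt{1+\tau^2}$. Q.E.D.

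The *factor* of a method, for given $C_1$, is the smallest $\rho$ such that its final stress is at most $\rho\sigma_*$ for every closed convex cone $C_2$. A *regression method* knows $C_1$, learns about $C_2$ only by evaluating $P_2$ at adaptively chosen points, and returns a nonzero vector of $C_1$. Let $c_N$ be the supremum of $c(E)$ over all sets of at most $N$ starts.

**T4:** Suppose $\kappa<1$.

a: If $c(E)>0$, the factor of ALS with starts $E$ lies between $(1-\kappa^2)/c(E)$ and $1/c(E)$. If $\kappa=0$ it equals $1/c(E)$.

b: If $c_N>0$, every deterministic regression method that uses at most $N-1$ evaluations has factor at least $(1-\kappa^2)/c_N$.

**Proof:** The upper bound in part a is T2. For the lower bound, take $c'>c(E)$ and choose $u_0\in C_1\cap S$ with $\langle u_0,e\rangle\le c'$ for all $e\in E$. Let $u$ be the normalization of $P_Vu_0$, and put $c=c'/(1-\kappa^2)$.

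Both $\langle u_0,f\rangle$ and $\langle e,f\rangle$ are nonpositive, so $\langle P_Vu_0,P_Ve\rangle\le c'$. Both projections have length at least $\sqrt{1-\kappa^2}$. Hence all starts are outside the cap of $u$. By T3 the factor is at least $1/(c\sqrt{1+\tau^2})$. Now let $\tau\downarrow0$ and $c'\downarrow c(E)$.

For part b, run the method with $C_2=D$. Take its evaluation points and its output, project them on $V$, discard zeroes, and normalize. This gives at most $N$ unit vectors $q_j$. For $c'>c_N$ there is a $u_0\in C_1\cap S$ whose cosine with each nonzero $P_1q_j$ is at most $c'$. Then
$$\langle P_Vu_0,q_j\rangle=\langle u_0,q_j\rangle\le\langle u_0,P_1q_j\rangle\le c' .$$
With $u$ and $c$ defined as before, the evaluation points and the output are all outside the cap. By T3:a the method behaves in the same way for $C_2=D_u$. Apply T3:b and pass to the limit. Q.E.D.

Part b compares $N$ complete runs of ALS with $N-1$ single regressions. The cost of a run is bounded by T1:c. Hiding a better solution from the evaluations of a method is a standard device (Nemirovski and Yudin, 1983). Brieden et al. (2001) give related lower bounds for the radii of convex bodies.

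## 3: Random starts

Suppose $X$ has finite dimension. Let $g_1,\dots,g_N$ be independent standard normal vectors, and let $E$ consist of the normalized nonzero vectors $P_1g_i$. Put $w=\mathbb E\|P_1g_1\|$, and let $\Phi$ be the standard normal distribution function.

**T5:** For all $\lambda,t>0$, with probability at least $1-\Phi(\lambda)^N-\exp(-t^2/2)$,
$$\sigma_\infty(E)\le\left(1+\frac{w+t}{\lambda}\right)\sigma_* .$$

**Proof:** Let $u\in C_1\cap S$ be optimal, and write $g_i=\lambda_iu+h_i$ with $h_i\perp u$. Select the index $i$ with the largest $\lambda_i$. Then $\lambda_i\ge\lambda$ except with probability $\Phi(\lambda)^N$.

The selection is independent of $h_1,\dots,h_N$. By (2), the function $\|P_1\cdot\|$ is sublinear and has Lipschitz constant one. Jensen's inequality gives $\mathbb E\|P_1h_i\|\le w$. By Gaussian concentration, $\|P_1h_i\|\le w+t$ except with probability at most $\exp(-t^2/2)$.

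If both events occur, then $\langle u,P_1g_i\rangle\ge\langle u,g_i\rangle=\lambda_i$ and $\|P_1g_i\|\le\lambda_i+w+t$. Apply T1:b. Q.E.D.

For large $N$ the factor is roughly $1+w/\sqrt{2\ln N}$. It does not depend on the dimension of the model or on the number of local minima. The theorem covers the isotone cone of any partial order.

For $M$ it is classical that $\mathbb E\|P_1g_1\|^2=\frac12+\dots+\frac1n$ (Barlow, Bartholomew, Bremner, and Brunk, 1972), so $w\le\sqrt{\ln n}$. For $0<\varepsilon\le1$ take $t=3$, $\lambda=(w+3)/\varepsilon$, and $N=\lceil5/(1-\Phi(\lambda))\rceil$. We find that $n^{O(1/\varepsilon^2)}$ random starts give the factor $1+\varepsilon$ with probability at least 0.98. The next section gets a better exponent by choosing the starts.

## 4: Starts for the monotone cone

Suppose $n$ observations fall in $r\ge2$ ordered categories, with cumulative proportions $0=p_0<p_1<\dots<p_r=1$. Let $C_1$ consist of the vectors of $M$ that are constant within categories. Put $\phi(p)=\sqrt{p(1-p)}$, and let $a$ be the vector that gives category $i$ the score
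$$a_i=\frac{\phi(p_{i-1})-\phi(p_i)}{p_i-p_{i-1}} .$$
These are the maximin scores of Abelson and Tukey (1963), introduced for testing against ordered alternatives. The maximin property in T6 is theirs, and we include its short proof. The consequence for ALS is new.

**T6:** The start $\underline a$ is the unique maximizer of $c(\{e\})$. For every closed convex cone $C_2$ we have $\sigma_\infty(\underline a)\le R\,\sigma_*$, where $R=1/c(\{\underline a\})$ satisfies
$$R^2\le1+\tfrac14\ln\frac{(1-p_1)\,p_{r-1}}{p_1\,(1-p_{r-1})}\le1+\tfrac12\ln(n-1).$$

**Proof:** Divide the inner product by $n$, which does not change angles. The cone is generated by the standardized step functions $g_1,\dots,g_{r-1}$, where $g_j$ jumps after category $j$. The vector $a$ is centered, and it is increasing because $\phi$ is concave. A telescoping sum gives $\langle a,g_j\rangle=1$ for all $j$.

For $u=\sum\lambda_jg_j$ with $\lambda_j\ge0$ we find $\langle a,u\rangle=\sum\lambda_j\ge\|u\|$. Thus $c(\{\underline a\})\ge1/\|a\|$. Taking $u=a$ shows that $a/\|a\|^2$ is a convex combination of the $g_j$. So for every unit vector $e$,
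$$\min_j\langle e,g_j\rangle\le\langle e,a\rangle/\|a\|^2\le1/\|a\|,$$
and the last inequality is strict unless $e=\underline a$. Hence $R=\|a\|$, and T2 applies.

The two extreme categories contribute $1-p_1$ and $p_{r-1}$ to $\|a\|^2$. By Cauchy-Schwarz, the others contribute at most
$$\int_{p_1}^{p_{r-1}}\phi'(p)^2\,dp=\int_{p_1}^{p_{r-1}}\left(\frac1{4p(1-p)}-1\right)dp .$$
Adding these gives the first bound. The second follows from $p_1\ge1/n$ and $p_{r-1}\le1-1/n$. Q.E.D.

For five equally filled categories $R<1.31$, whatever the sample size. For a million untied observations $R<2.82$. In contrast, the centered rank numbers have cosine $\sqrt{3/(n+1)}$ with the extreme step functions. By T4, their factor for a million untied observations is at least 577.

To bring the factor close to one we need a small net for $M\cap S$. Its construction uses the multiscale idea of Birman and Solomjak (1967), in the familiar form of rounding Haar coefficients.

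**T7:** Let $n\ge2$, and let $m$ be a power of two. There is an explicit set of $n^{O(m)}$ vectors that contains, for every $u\in M\cap S$, a vector $\tilde u$ with $\|u-\tilde u\|^2\le18/m^2$.

**Proof:** We first divide $\{1,\dots,n\}$ into consecutive intervals. Begin with the lengths $1,2,\dots,2^{p-1},2^{p-1},\dots,2,1$, with $p$ as large as possible. The remainder is less than $2^{p+1}$. Insert the terms of its binary expansion in the ascending part, in order of size. We obtain $J=O(\log n)$ intervals. Their lengths are powers of two, neighbouring lengths differ by a factor of at most two, and the first and last have length one.

Let $\operatorname{osc}(I)$ be the range of $u$ on $I$, and $\|u\|_I$ the norm of its restriction to $I$. If $I$ has neighbours $I^-$ and $I^+$, monotonicity gives
$$\sqrt{|I|}\operatorname{osc}(I)\le\sqrt2\,(\|u\|_{I^-}+\|u\|_{I^+}).$$
By Cauchy-Schwarz, $\sum_I\sqrt{|I|}\operatorname{osc}(I)\le2\sqrt{2J}$.

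Expand $u$ in the orthonormal Haar bases of these intervals. Level 0 consists of the $J$ normalized indicators. Level $l\ge1$ consists of the Haar vectors supported on the dyadic subintervals $H$ of an interval $I$ with $|H|=2^{1-l}|I|\ge2$. We take them negative on the left half. The coefficient of $u$ on such a vector lies between 0 and $\frac12\sqrt{|H|}\operatorname{osc}(H)$. At a fixed level, the ranges of the subintervals of $I$ add up to at most $\operatorname{osc}(I)$. It follows that every level $l\ge0$ has at most $J2^l$ coefficients, with absolute sum at most $2\sqrt J\,2^{-l/2}$.

Put $m=2^{l_0}$, $\nu=Jm$, and $h=2J^{-1/2}m^{-3/2}$. Define $\tilde u$ by rounding all coefficients towards zero to integer multiples of $h$. At level $l$ this gives at most $d_l$ integers with absolute sum at most $r_l$, where
$$d_l=\nu\,2^{l-l_0},\qquad r_l=\nu\,2^{(l_0-l)/2}.$$
The squared error at that level is at most $h^2\min(d_l,r_l)$. Therefore
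$$\|u-\tilde u\|^2\le h^2\nu\left(2+\frac1{\sqrt2-1}\right)<\frac{18}{m^2}.$$

Our set consists of all vectors given by such integers, nonnegative at the levels $l\ge1$. Apart from $2^J$ choices of sign at level 0, there are at most $\binom{d_l+\lfloor r_l\rfloor}{d_l}$ possibilities at level $l$. With $i=|l-l_0|$, the logarithm of this number is at most
$$\nu\,2^{-i/2}\{1+\ln(1+2^{3i/2})\}.$$
The sum over $l$ is $O(\nu)=O(m\log n)$. Q.E.D.

**T8:** Let $C_1\ne\{0\}$ be a closed convex subcone of $M$, and let $0<\varepsilon\le1$. There is an explicit set $E$ of $n^{O(1/\sqrt\varepsilon)}$ starts such that, for every closed convex cone $C_2$, the best stress after $k$ iterations is at most
$$\max\left\{(1+\varepsilon)\sigma_*,\ \sqrt{\ln(4/\varepsilon)/k}\right\}.$$
In particular $\sigma_\infty(E)\le(1+\varepsilon)\sigma_*$.

**Proof:** Use T7 with the least power of two such that $m^2\ge72/\varepsilon$. Project the net on $C_1$, discard zeroes, and normalize. For $u\in C_1\cap S$ we have $\|u-P_1\tilde u\|^2\le\varepsilon/4$, because projections are nonexpansive. Thus $c(E)\ge1-\varepsilon/4$. Apply T1:c to an optimal $u$, with $\eta=\varepsilon/4$. Q.E.D.

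The required number of iterations grows if $\sigma_*$ is very small. For rational polyhedral cones this can be avoided by replacing each run with the convex program of section 1, using a rational approximation of the start. Convex quadratic programs can be solved in polynomial time (Kozlov, Tarasov, and Khachiyan, 1979). We then obtain the factor $1+\varepsilon$ in time $n^{O(1/\sqrt\varepsilon)}$ times a polynomial in the input length.

## 5: Lower bounds for the monotone cone

In this section $C_1=M$, and $X$ is the space of centered vectors. Both lower bounds use a section of $M$ that is the cone over a cube.

Let $m,J\ge1$ be integers, and put $\nu=mJ$. Arrange $\nu$ *cells* of coordinates from left to right. Cell $i$ consists of four consecutive *blocks*, each of $\Delta_i^{-2}$ coordinates. Here $\Delta_i=2^{-J}$ for the first $m$ cells, $\Delta_i=2^{1-J}$ for the next $m$, and so on, up to $\Delta_i=\frac12$. This uses fewer than $6m4^J$ coordinates. If $n$ is larger, put the spare coordinates on the left.

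Let $b_i=4\sum_{j<i}\Delta_j$. Define $v$ to be zero on the spare coordinates, and to have the values $b_i+\frac12\Delta_i(1,3,5,7)$ on the four blocks of cell $i$. Let $w_0$ be $v$ minus its mean. For $i\ge1$, let $w_i$ have the values $\frac12\Delta_i(1,-1,-1,1)$ on the blocks of cell $i$, and zero elsewhere. Put
$$B=\|w_0\|^2,\qquad z(a,t)=aw_0+\sum_{i=1}^\nu t_iw_i\qquad(a\in\mathbb R,\ t\in\mathbb R^\nu).$$

**T9:** a: $\|z(a,t)\|^2=a^2B+\|t\|^2$, and $5m^2\nu\le B\le256m^2\nu$.

b: $z(a,t)\in M$ if and only if $|t_i|\le a$ for all $i$.

c: $\delta^2(z(a,t),M)\ge\frac12\sum_i(|t_i|-a)_+^2$.

**Proof:** The vectors $w_1,\dots,w_\nu$ are orthonormal, centered, and orthogonal to $v$. This gives the formula for the norm. On cell $i$ we have $0\le v\le b_{i+1}\le8m\Delta_i$, so $B\le\|v\|^2\le256m^2\nu$. On each of the $J$ groups of equal cells, the block values of $v$ form an arithmetic progression with $4m$ terms. The sum of squares about the group mean is $m(16m^2-1)/3\ge5m^3$. This proves part a.

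Inside cell $i$ the three increments of $z(a,t)$ are $\Delta_i(a-t_i)$, $\Delta_ia$, and $\Delta_i(a+t_i)$. They are nonnegative exactly when $|t_i|\le a$. In that case the values before centering lie in $[ab_i,ab_{i+1}]$, so the cells are also in the right order. This proves part b.

If $|t_i|>a$, there is a drop of $\Delta_i(|t_i|-a)$ between two blocks of cell $i$. Match their coordinates in $\Delta_i^{-2}$ pairs. Each pair contributes at least half the squared drop to the squared distance from any monotone vector. This proves part c. Q.E.D.

**T10:** There are constants $b,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $n\ge1/\varepsilon$. Suppose a possibly randomized regression method attains stress at most $(1+\varepsilon)\sigma_*$ with probability at least $\frac12$, for every closed convex cone $C_2$. Then it needs at least $n^{b/\sqrt\varepsilon}$ evaluations in the worst case. For the same guarantee, ALS with fixed or random starts chosen independently of $C_2$ needs at least that many starts.

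**Proof:** Take $m=\lfloor1/(100\sqrt\varepsilon)\rfloor$, and the largest $J$ with $6m4^J\le n$. Because $m\le\sqrt n/100$, we have $J\ge\frac13\ln n$.

By Hoeffding's inequality, a Hamming ball of radius $\nu/4$ contains at most a fraction $\exp(-\nu/8)$ of $\{-1,1\}^\nu$. Greedy selection therefore gives at least $\exp(\nu/8)$ sign vectors $t$ that differ pairwise in at least $\nu/4$ places. Let $u_t$ be the normalization of $z(1,t)$. These vectors are in $M$, and their squared distances are at least $\nu/(B+\nu)\ge1/(257m^2)>16\varepsilon$.

Apply section 2 with $\langle x,f\rangle=(x_{n-1}-x_n)/\sqrt2$, so that all $u_t$ are in $V$. Take $c=1-2\varepsilon$, and $\tau$ so small that $c\sqrt{1+\tau^2}\,(1+\varepsilon)<1$. If $x$ is in the cap of $u_t$, the normalization of $P_Vx$ is at distance less than $2\sqrt\varepsilon$ from $u_t$. Thus the caps are disjoint.

Fix the random choices of the method and run it with $C_2=D$. If its evaluation points and its output number at most $N$, they meet at most $N$ caps. For every other $t$ the method fails on $D_{u_t}$, by T3. Averaging over $t$ and over the random choices gives $N\ge\frac12\exp(\nu/8)$. The same argument applies to $N$ starts of ALS, by T3:b. Since $\nu\ge\frac13m\ln n$, the theorem follows. Q.E.D.

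The cones $D_u$ are artificial, and one could hope to do better for a linear model with a known design matrix. We show that this is unlikely.

The Gap Exponential Time Hypothesis, or Gap-ETH, is due to Dinur (2016) and Manurangsi and Raghavendra (2017). It says that time $2^{\Omega(\nu)}$ is needed to distinguish satisfiable 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses from those in which every assignment violates some fixed fraction of the clauses. We use it through a standard consequence, which follows from the linear size reductions of Papadimitriou and Yannakakis (1991) and the addition of isolated vertices. For a graph, let $U$ be the least number of edges left uncut by a bipartition of its vertices.

(G) There are constants $d\ge1$, $0<\eta\le1$, and $\theta>0$ such that no algorithm solves the following problem in time $O(2^{\theta\nu})$. Given a graph with $\nu$ vertices, at most $\nu$ edges, and degrees at most $d$, and given an integer $0\le U_0\le\nu$, distinguish $U\le U_0$ from $U\ge U_0+2\eta\nu$.

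**T11:** Assume Gap-ETH. There are constants $b,\varepsilon_0>0$ such that for no fixed $0<\varepsilon\le\varepsilon_0$ can a deterministic algorithm do the following in time $O(n^{b/\sqrt\varepsilon})$: given a subspace $C_2$ of $X$, by a rational basis with entries of $O(\log n)$ bits, find a nonzero $x\in M$ with $\sigma(x)\le\sigma_*+\varepsilon$. Since $\sigma_*\le1$, the same is true for the factor $1+\varepsilon$.

**Proof:** Fix $m$, and take an instance of (G) with at least $m$ vertices. Add isolated vertices until $\nu=mJ$ for an integer $J$. This at most doubles $\nu$, so the gap is still at least $\eta\nu$. Use the construction above without spare coordinates. Let $q$ be the number of edges, and put
$$Q(t)=\sum_{\text{edges }ij}(t_i+t_j)^2\le2d\|t\|^2 .$$
Fix a rational constant $\tau>0$ with $\tau^2\le\eta/(46d)^2$, and an integer $A$ with $4d(B+\nu)\le A^2\le16d(B+\nu)$.

Let $\ell(a,t)$ be the vector with one coordinate $Aa$, and with two coordinates $2a\pm(t_i+t_j)$ for each edge. Then
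$$\|\ell(a,t)\|^2=(A^2+8q)a^2+2Q(t).$$
Give each of these $2q+1\le4\nu$ coordinates its own block. For coordinate $s$, let $f_s$ be the unit vector that is a positive constant on the first half of the block, the opposite constant on the second half, and zero elsewhere. The $f_s$ are orthonormal, lie in $M^\circ$, and are orthogonal to all vectors that are constant on blocks. The model $C_2$ is the subspace of all
$$y=z(a,t)+\tau\sum_s\ell_s(a,t)f_s .$$
It has a basis of the required kind, which can be constructed in time polynomial in $n$.

By (2), the largest cosine between $M$ and $C_2$ can be computed from either side. Thus
$$T:=\frac{\sigma_*^2}{1-\sigma_*^2}=\min\left\{\frac{\delta^2(y,M)}{\|P_My\|^2}:y\in C_2,\ P_My\ne0\right\}.$$

*Part A: an upper bound for $T$.* Let $\mu$ be the minimum of $\|\ell(1,t)\|^2/(B+\|t\|^2)$ over the cube $[-1,1]^\nu$. Since $\mu\ge4d$, the function $\|\ell(1,t)\|^2-\mu(B+\|t\|^2)$ is concave. Its minimum on the cube, which is zero, is therefore attained at a vertex. Hence
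$$\mu=\frac{A^2+8q+8U}{B+\nu}\le19d .\tag{5}$$
For $a=1$ and $t$ in the cube we have $z\in M$ and $\ell\ge0$. Then $P_My=z$ by (1). It follows that $T\le\tau^2\mu<0.01$.

*Part B: a lower bound for $T$.* Let $(a,t)$ be arbitrary, and let $\ell_+$ and $\ell_-$ be the positive and negative parts of $\ell(a,t)$. Write $x\in M$ as $x'+h$, where $x'$ is the vector of block means. Then $x'\in M$ and $\langle h,f_s\rangle\le0$, and
$$\|y-x\|^2=\|z-x'\|^2+\Big\|\tau\sum_s\ell_sf_s-h\Big\|^2 .$$
Using Bessel's inequality, and then $\|P_My\|^2=\|y\|^2-\delta^2(y,M)$, we find
$$\delta^2(y,M)\ge\delta^2(z,M)+\tau^2\|\ell_+\|^2,\qquad \|P_My\|^2\le G:=\|z\|^2+\tau^2\|\ell_-\|^2 .$$

Suppose first that $a\le0$. Two vectors of $M$ have a nonnegative inner product, so $-w_0\in M^\circ$ and $\delta^2(z,M)\ge a^2B$. Together with T9:c this gives $\|z\|^2\le3\delta^2(z,M)$. Also $\|\ell\|^2\le21d\|z\|^2$. Hence $G\le4\delta^2(z,M)$, and the ratio defining $T$ is at least $\frac14$.

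If $a>0$ we may take $a=1$. Write $t=t'+r$, where $t'$ is the point of the cube nearest to $t$. By T9:c, $\delta^2(z,M)\ge\frac12\|r\|^2$. Because $\ell(1,t')\ge0$, we have $\|\ell_-\|^2\le\|\ell(0,r)\|^2\le4d\|r\|^2$. Thus
$$B\le G\le B+\|t'\|^2+2\sqrt\nu\,\|r\|+(1+4d\tau^2)\|r\|^2 .$$
The squared positive part is a convex function, and so
$$\begin{aligned}\|\ell_+\|^2&\ge\|\ell(1,t')\|^2+2\langle\ell(1,t'),\ell(0,r)\rangle\\&\ge\|\ell(1,t')\|^2-4\sqrt{Q(t')Q(r)}\\&\ge\mu(B+\|t'\|^2)-8d\sqrt\nu\,\|r\| .\end{aligned}$$
Combining these estimates with $\mu\le19d$ gives
$$\delta^2(y,M)-\tau^2\mu G\ge\tfrac14\|r\|^2-46d\tau^2\sqrt\nu\,\|r\|\ge-(46d)^2\tau^4\nu\ge-\eta\tau^2\nu .$$
Dividing by $G\ge B$, and using part A, we obtain
$$\tau^2\mu-\eta\tau^2\nu/B\le T\le\tau^2\mu .\tag{6}$$

*Part C: the gap.* Let $T_0$ be the value of $\tau^2\mu$ when $U_0$ is substituted for $U$ in (5). If $U\le U_0$, then $T\le T_0$. If $U\ge U_0+\eta\nu$, then (5), (6), and T9:a give
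$$T\ge T_0+\frac{8\eta\tau^2\nu}{B+\nu}-\frac{\eta\tau^2\nu}{B}\ge T_0+\frac{\beta}{m^2},\qquad\beta=\frac{5\eta\tau^2}{256}.$$
Both thresholds lie in $(0,0.02]$, where the derivative of $\sqrt{T/(1+T)}$ exceeds one. So any $x\in M$ with $\sigma(x)<\sigma_*+\beta/m^2$ decides the instance.

Given $\varepsilon$, choose $m=\lfloor\sqrt{\beta/(2\varepsilon)}\rfloor$. For small $\varepsilon$ this is at least $\sqrt{\beta/(8\varepsilon)}$. Since $n\le6m4^{\nu/m}$, for fixed $\varepsilon$ we have
$$n^{b/\sqrt\varepsilon}=O\big(2^{\,2b\sqrt{8/\beta}\,\nu}\big).$$
Choose $b$ with $4b\sqrt{8/\beta}<\theta$. Then choose $\varepsilon_0$ so small that $O(n^{b/\sqrt\varepsilon})$ also covers the construction of $C_2$ and the evaluation of the stress to the required accuracy. An algorithm as in the theorem would contradict (G). Q.E.D.

By (6), these instances have $\sigma_*\ge\tau$. On such instances the runs in T8 need only $O(\ln(4/\varepsilon))$ iterations each. Thus ALS with well chosen starts matches the lower bound, up to the constant in the exponent.

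## 6: Ordinal principal components

We finish with a problem in which one of the cones is not convex. Suppose there are $p$ nonconstant ordinal variables on $n$ objects. Let $K_j$ be the cone of centered nondecreasing transformations of variable $j$. After a permutation of the coordinates it is a subcone of $M$. For a centered unit vector $x$ and a sign vector $s$, put
$$\Lambda_s(x)=\frac1p\sum_{j=1}^p\delta^2(x,s_jK_j).$$
Let $\Lambda_*$ be the minimum over both $x$ and $s$. By (2), $p(1-\Lambda_*)$ is the largest first eigenvalue of the correlation matrix that can be reached by monotone transformations of the variables. This is the one-dimensional case of nonlinear principal component analysis (Kruskal and Shepard, 1974; Gifi, 1990).

Given a start $e$, choose the signs that minimize $\Lambda_s(e)$, which can be done one variable at a time. Keep them fixed, and iterate
$$x\leftarrow\frac1p\sum_jP_{s_jK_j}x .$$
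This is ALS in $X^p$ with the averaged inner product. The cone $C_1$ is the diagonal subspace, $C_2=\prod_js_jK_j$, and the squared stress is $\Lambda_s$. The full problem involves the union of $2^p$ such cones.

**T12:** For $0<\varepsilon\le1$ there is an explicit set of $p^{O(\varepsilon^{-3})}n^{O(\varepsilon^{-9/2})}$ starts for which the best limiting loss is at most $(1+\varepsilon)\Lambda_*$.

**Proof:** Put $\eta=\varepsilon/16$ and $t=\lceil8192\,\varepsilon^{-3}\rceil$. By T7, followed by centering, there is a set of at most $2p\,n^{O(\sqrt t)}$ centered vectors that approximates every unit vector of every $\pm K_j$ within $t^{-1/2}$. The starts are the normalized nonzero averages of $t$ members of this set, with repetition allowed.

Let $(x,s^*)$ be optimal, and put $\gamma=\sqrt{1-\Lambda_*}$. If $\gamma^2\le\varepsilon/2$, then $(1+\varepsilon)\Lambda_*\ge1$ and every start will do. So suppose $\gamma^2>\varepsilon/2$.

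Let $u_j$ be the projection of $x$ on $s_j^*K_j$, and let $\bar u$ be the mean of the $u_j$. Then
$$\langle x,\bar u\rangle=\frac1p\sum_j\|u_j\|^2=\gamma^2 .$$
The cosine between $(u_1,\dots,u_p)$ and the diagonal subspace is $\|\bar u\|/\gamma$. By optimality it is at most $\gamma$. Thus $\|\bar u\|\le\langle x,\bar u\rangle$, which forces $\bar u=\gamma^2x$.

Draw $j$ with probability proportional to $\|u_j\|$. The expectation of $\underline u_j$ is $\lambda x$, with $\lambda=\gamma^2/(\frac1p\sum_j\|u_j\|)\ge\gamma$. The mean of $t$ independent draws has expected squared error at most $1/t$. Hence some average of $t$ net vectors is within $2t^{-1/2}$ of $\lambda x$. Its normalization $e$ is one of our starts, and
$$\|e-x\|\le\frac4{\gamma\sqrt t}\le\eta .$$

Let $s$ be the signs chosen at $e$, and suppose $s_j\ne s_j^*$. Put $\delta_1=\delta(x,s_j^*K_j)$ and $\delta_2=\delta(x,s_jK_j)$. Then $\delta_1\le\delta_2\le\delta_1+2\eta$. Because $-K_j\subset K_j^\circ$, (2) gives $\delta_1^2+\delta_2^2\ge1$. Thus $\delta_2\ge1/\sqrt2$, and $\delta_1\ge(1-3\eta)\delta_2$. Summing over the variables, we find $\Lambda_s(x)\le\Lambda_*/(1-3\eta)^2$.

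Since $\langle e,x\rangle\ge1-\eta$, T1:b bounds the limiting loss by
$$\frac{\Lambda_*}{(1-3\eta)^2(1-\eta)^2}\le\frac{\Lambda_*}{1-8\eta}\le(1+\varepsilon)\Lambda_* .$$
Q.E.D.

The sampling step is Maurey's argument (Pisier, 1981). The number of starts in T12 is far too large for practical use. The bounds that can be applied directly are T2, T5, and T6.

Our theorems concern the value of the loss. They neither assume nor imply convergence of the normalized iterates. Moreover, convexity cannot simply be dropped from T1. Let $C_1$ be a plane in $\mathbb R^3$ with unit normal $f$, and let $u\ne e$ be unit vectors in it. Let $C_2$ be the union of the rays through $u$ and through $e+\tau f$. Then $\sigma_*=0$, but for small $\tau>0$ the run from $e$ keeps a positive stress, however close $e$ is to $u$. Thus relative error bounds for nonconvex models, such as multidimensional scaling in a fixed low dimension, will have to use special properties of the model, as T12 does.
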